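\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sfS}{\mathsf{S}}

\title{Under Uniform Marginals, Circular Partial Autocorrelations Are Unrestricted but Circular Autocorrelations Are Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study asks how far the analogy between circular time series and real autoregressions extends. We consider stationary processes with circular uniform marginals. For mixture transition distribution models whose binding density has mean direction zero, we find the exact range of two consecutive circular partial autocorrelations beyond lag one. Their moduli cannot both reach $(3-\sqrt5)/2$. Outside this family there is no restriction: every infinite sequence in $(-1,1)$ is the circular partial autocorrelation function of a stationary, possibly non-ergodic, process. If the sequence is eventually zero, it is attained exactly by a first-order Markov chain whose transition density is a positive trigonometric polynomial. In contrast, the circular autocorrelations always satisfy $1+r_2-2r_1^2\ge r_1^2(1-|r_1|)^2/5$. This bound is sharp up to the constant and excludes an open set of real AR(2) autocorrelation functions.\\
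\noindent\textbf{keywords:} circular statistics, Markov process, mixture transition distribution, partial autocorrelation, stationary process
\end{abstract}

\section{Introduction}

Serial dependence in a sequence of angles is commonly measured by the correlation coefficient of \cite{FL83}. Applying it at each lag gives the circular autocorrelation function (CACF); see \cite{FL94} and \cite{H06}. \cite{A17} computed the CACF of the Markov process of \cite{WJ80}. \cite{OS23} extended that process to order $p$ by means of the mixture transition distribution (MTD) of \cite{R85}. They also introduced a circular partial autocorrelation function (CPACF), and showed that both functions behave like those of a real autoregression when the binding density has mean direction zero. Another higher-order model was proposed by \cite{O23}.

For real time series, the attainable correlation structures are completely known. Every normalized positive definite sequence is an autocorrelation function. Equivalently, the partial autocorrelations can be chosen freely in $(-1,1)$. This theorem goes back to Verblunsky and was found in statistics by \cite{BS73} and \cite{R74}; see \cite{B12} for its history. Matrix versions were given by \cite{M78} and \cite{D90}. Constraints on the model or on the state space change the picture. \cite{R85} observed that MTD models have a limited range of autocorrelations, and the covariances of $\pm1$-valued processes obey inequalities beyond positive definiteness \citep{M55}.

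These results do not settle the circular case. The matrix theory takes no account of the identity $\cos^2\Theta_t+\sin^2\Theta_t=1$. The closest result we know is that a rotation with a random frequency gives $e^{\ii\Theta_t}$ any prescribed spectral measure \citep[Section~6.1]{BSW17}. For such a process, however, the CPACF is the squared modulus of a complex partial autocorrelation, so it is never negative. The difficulty is to obtain arbitrary signs together with arbitrary magnitudes.

In this study, we show that the two equivalent forms of the real theorem have different outcomes on the circle. Under uniform marginals, the CPACF is completely free, whereas the CACF obeys a universal inequality stronger than positive definiteness. We also measure how much of this freedom the MTD model with mean direction zero misses, and we show that every CPACF with a finite cut-off is attained by a smooth Markov chain of order one.

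Section~\ref{sec:2} gives the definitions and the sharp bound for MTD models. Section~\ref{sec:3} presents the two constructions for the CPACF and the inequality for the CACF. Section~\ref{sec:4} concludes. The proofs are collected in Appendix~\ref{sec:A}.

\section{The Range of Mixture Transition Distribution Models on a Circle}\label{sec:2}

We call $\{\Theta_t\}_{t\in\mathbb Z}$ a \emph{uniform process} if it is strictly stationary and $\Theta_t$ is uniform on the circle. Put $\bm U_t=(\cos\Theta_t,\sin\Theta_t)^T$ and $\Gamma_k=E(\bm U_{t+k}\bm U_t^T)$, so that $\Gamma_0=I_2/2$. The CACF is
\[
r_k^{(C)}=\det\Gamma_k/\det\Gamma_0=\det(2\Gamma_k).
\]
Let $\bm\varepsilon$ and $\bm\varepsilon^*$ be the residuals of $\bm U_s$ and $\bm U_0$ after linear regression on $\bm U_1,\ldots,\bm U_{s-1}$. The CPACF of \cite{OS23} is
\[
\psi_s^{(C)}=\frac{\det E(\bm\varepsilon\bm\varepsilon^{*T})}
{\{\det E(\bm\varepsilon\bm\varepsilon^T)\det E(\bm\varepsilon^*\bm\varepsilon^{*T})\}^{1/2}}.
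\]
It is defined when $T_s=[\Gamma_{i-j}]_{i,j=1}^s$ is nonsingular. We call the process \emph{nondegenerate} if every $T_s$ is nonsingular. In that case $|\psi_s^{(C)}|<1$, because $|\psi_s^{(C)}|$ is the product of the canonical correlations of $\bm\varepsilon$ and $\bm\varepsilon^*$. If all $\Gamma_k$ are diagonal, the regressions separate and
\begin{equation}\label{eq:prod}
\psi_s^{(C)}=\alpha_s\beta_s,
\end{equation}
where $\alpha_s$ and $\beta_s$ are the ordinary partial autocorrelations of $\cos\Theta_t$ and $\sin\Theta_t$.

The MTD-AR($p$) model is the uniform process with transition density
\[
f(\theta_t\mid\theta_{t-1},\ldots,\theta_{t-p})=\sum_{j=1}^pa_j\,g(\theta_t-q_j\theta_{t-j}),
\]
where $a_j\ge0$, $\sum_ja_j=1$, $q_j\in\{-1,1\}$, and $g$ is the binding density. The CPACF formula of \cite{OS23} is derived in the following setting.

\begin{ass}\label{ass:1}
The first trigonometric moment $\int e^{\ii\theta}g(\theta)\,d\theta$ is a real number $\rho_1\in(0,1)$.
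\end{ass}

They show that the $\Gamma_k$ are then diagonal. Moreover, the autocovariances of $\cos\Theta_t$ and $\sin\Theta_t$ satisfy the Yule--Walker equations with coefficients $(\rho_1a_j)$ and $(\rho_1q_ja_j)$, respectively. Our first result gives a restriction that no choice of order, weights or signs can remove.

\begin{thm}\label{th:1}
Fix $s\ge2$. Over all MTD-AR($p$) models of all orders that satisfy Assumption~\ref{ass:1}, the pair $(\psi_s^{(C)},\psi_{s+1}^{(C)})$ ranges exactly over
\[
\bigl\{(x,y):\ |y|<1,\ \ |x|\,(1+|y|^{1/2})^2<1\bigr\}.
\]
In particular, $\min(|\psi_s^{(C)}|,|\psi_{s+1}^{(C)}|)<(3-\sqrt5)/2\approx0.382$, and this constant is best possible.
\end{thm}

\section{Attainable Time-Series Structures for Circular Data}\label{sec:3}

\subsection{Circular partial autocorrelation functions}

The restriction in Theorem~\ref{th:1} belongs to the model and not to the circle. The following is the circular counterpart of the existence theorem of Verblunsky and Ramsey.

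\begin{thm}\label{th:2}
For every sequence $(\psi_s)_{s\ge1}$ in $(-1,1)$, there is a nondegenerate uniform process with $\psi_s^{(C)}=\psi_s$ for all $s\ge1$. It can be taken of the form
\begin{equation}\label{eq:mix}
\Theta_t=q\,\Theta_{t-1}+\Lambda\pmod{2\pi},
\end{equation}
where the random pair $(q,\Lambda)\in\{-1,1\}\times\mathbb R$ is drawn once, independently of $\Theta_0$.
\end{thm}

No decay or regularity of $(\psi_s)$ is required. The process that we construct is not ergodic.

\begin{rem}[Idea of the construction]
For a mixture of $\Theta_t=\Theta_{t-1}$ and $\Theta_t=-\Theta_{t-1}$, the components of all the $\bm U_t$ span a space of dimension three. Adding a rotation with a small probability raises the dimension by two, so the dimension stays odd. After $s-1$ rotations have been added, $s$ consecutive observations miss exactly one direction. This direction lies almost in the plane of the rarest rotation. If that rotation has frequency $\omega$, then $\psi_s^{(C)}\approx-\cos\omega$. Thus each new frequency controls one new lag, and a fixed-point argument makes all lags exact at once.
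\end{rem}

\subsection{First-order Markov processes with a prescribed cut-off}

The CPACF of an MTD-AR($p$) model under Assumption~\ref{ass:1} vanishes after lag $p$. Every pattern of this kind can be produced by a very regular process.

\begin{thm}\label{th:3}
Let $p\ge1$ and $(\psi_1,\ldots,\psi_p)\in(-1,1)^p$. There is a nondegenerate uniform process such that
\begin{itemize}
\item[(a)] it is a first-order Markov chain whose transition density $f(\theta'\mid\theta)$ is a strictly positive trigonometric polynomial in $(\theta,\theta')$;
\item[(b)] all the matrices $\Gamma_k$ are diagonal;
\item[(c)] $\psi_s^{(C)}=\psi_s$ for $s\le p$, and $\psi_s^{(C)}=0$ for all $s>p$.
\end{itemize}
\end{thm}

By (a), the chain satisfies Doeblin's condition and is uniformly ergodic. The degree of the polynomial and the rate of convergence depend on the target, and we give no bounds for them.

\begin{rem}[Order identification]
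The whole CPACF of any MTD-AR($p$) model under Assumption~\ref{ass:1} is also the CPACF of a smooth first-order chain. A cut-off at lag $p$ therefore does not imply Markov order $p$ unless a model family has been assumed.
\end{rem}

\subsection{Circular autocorrelation functions}

For a real stationary process, the first two autocorrelations are restricted in $[-1,1]^2$ only by $1+r_2-2r_1^2\ge0$. Equality holds for a sinusoid with a random phase. For a uniform process there is a gap unless $r_1\in\{0,\pm1\}$, and we determine its size up to a constant factor.

\begin{thm}\label{th:4}
For $r\in[-1,1]$, let $\Delta_*(r)$ be the infimum of $1+r_2^{(C)}-2r^2$ over all uniform processes with $r_1^{(C)}=r$. Then
\[
\tfrac15\,r^2(1-|r|)^2\ \le\ \Delta_*(r)\ \le\ 32\,r^2(1-|r|)^2 .
\]
\end{thm}

\begin{rem}[AR(2) case]
A real AR(2) process with partial autocorrelations $(\alpha_1,\alpha_2)$ has $r_1=\alpha_1$ and $1+r_2-2r_1^2=(1-\alpha_1^2)(1+\alpha_2)$. Its autocorrelation function is therefore not the CACF of any uniform process if
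\[
1+\alpha_2<\frac{\alpha_1^2(1-|\alpha_1|)}{5(1+|\alpha_1|)}.
\]
An example is $(\alpha_1,\alpha_2)=(0.6,-0.99)$. Nevertheless, by Theorem~\ref{th:3}, the partial autocorrelation function of the same AR(2) process is the CPACF of a uniform Markov chain.
\end{rem}

\begin{rem}[Role of the marginal]
Some condition on the marginal is needed in Theorem~\ref{th:4}. A wrapped Gaussian process with variance $\sigma^2$ and autocorrelations $r_k$ has CACF $\sinh(2\sigma^2r_k)/\sinh(2\sigma^2)$ \citep{FL94}, which tends to $r_k$ as $\sigma\to0$.
\end{rem}

\section{Conclusion}\label{sec:4}

For nondegenerate uniform processes, the range of the CPACF is exactly $(-1,1)^{\mathbb N}$, and every sequence with a finite cut-off is attained by a smooth first-order Markov chain. MTD models with mean direction zero cover only part of this range, whatever their order. For the CACF, the analogy with real autoregressions fails at lag two for every model with uniform marginals. We have not determined whether Theorem~\ref{th:2} holds for ergodic processes, or what replaces Theorem~\ref{th:1} for a general mean direction. The exact value of $\Delta_*(r)$ also remains open.

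\appendix
\section{Appendix}\label{sec:A}

Here integrals and densities on the circle refer to the normalized measure $d\theta/2\pi$, and $\hat f_k$ is the $k$th Fourier coefficient of $f$. We use three standard facts.

First, let $\phi_n(z)=1-\sum_{j=1}^n\phi_{n,j}z^j$ be the prediction polynomials of a real stationary process, and let $\alpha_n=\phi_{n,n}$. The Durbin--Levinson recursion \citep[Section~5.2]{BD91} and its inverse are
\begin{equation}\label{eq:DL}
\phi_n(z)=\phi_{n-1}(z)-\alpha_nz^n\phi_{n-1}(1/z),\qquad
\phi_{n-1,j}=\frac{\phi_{n,j}+\alpha_n\phi_{n,n-j}}{1-\alpha_n^2}.
\end{equation}

Second, the autocovariance sequences of uniform processes form a convex set. This set is closed under $\Gamma_k\mapsto\tau^{|k|}\Gamma_k$ for $0<\tau<1$. Indeed, cut each link $(t,t+1)$ independently with probability $1-\tau$, and use independent copies of the process on the pieces.

Third, if the law of a uniform process is invariant under $\Theta\mapsto-\Theta$, then its $\Gamma_k$ are diagonal. An example is
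\begin{equation}\label{eq:rot}
\Theta_t=\sigma^t(\Phi+t\Lambda),\qquad 2\Gamma_k=E(\cos k\Lambda)\,\diag(1,E\sigma^k),
\end{equation}
where $\Phi$ is uniform, $\Lambda$ is symmetric, $\sigma$ is a random sign, and the three are independent.

We begin with two lemmas.

\begin{lem}\label{lem:1}
Let $\sfS$ be an orthogonal operator on a real Hilbert space. Suppose that the vectors $\sfS^tc,\sfS^td$ $(t\in\mathbb Z)$ have the same inner products as the variables $\sqrt2\cos\Theta_t,\sqrt2\sin\Theta_t$ of a uniform process. Let $\mathcal H_s$ be the span of $\{\sfS^tc,\sfS^td:0\le t<s\}$, and let $\mathsf P_s$ be the orthogonal projection onto it. If $\dim\mathcal H_s=2s$, then $T_s$ is nonsingular and
\[
\psi_s^{(C)}=\frac{\det[\Gamma_{i-j+1}]_{i,j=1}^s}{\det T_s}=\det\bigl(\mathsf P_s\sfS|_{\mathcal H_s}\bigr).
\]
\end{lem}

\begin{proof}
The Gram matrix of the given basis of $\mathcal H_s$ is $2T_s$. The inner products of its image under $\sfS$ with the basis itself form the matrix $2[\Gamma_{i-j+1}]$. This proves the second equality.

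The matrix $[\Gamma_{i-j+1}]$ is the cross-covariance of $(\bm U_1,\ldots,\bm U_s)$ and $(\bm U_0,\ldots,\bm U_{s-1})$. Replacing $\bm U_s$ by $\bm\varepsilon$ and $\bm U_0$ by $\bm\varepsilon^*$ preserves its determinant, and so does permuting blocks of size two. The determinant is therefore $\det T_{s-1}\det E(\bm\varepsilon\bm\varepsilon^{*T})$, where $\det T_0=1$. Both residual covariance matrices have determinant $\det T_s/\det T_{s-1}$, which gives the first equality.
\end{proof}

We call a sequence $(H_k)_{k\ge1}$ \emph{stable rational} if the entries of $\sum_kH_kz^k$ are rational functions with no poles in $|z|\le1$. The proof of the next lemma uses the invariant polytope method of positive realization theory \citep{OC90,A96}. It also uses the familiar fact that the autocovariances of a hidden Markov model at nonzero lags depend on the emission laws only through their means; see, for example, \cite{RC19}.

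\begin{lem}\label{lem:2}
Let $(\Gamma_k)$ belong to a uniform process, let $0<\lambda<1$, and let $(H_k)$ be a stable rational sequence of real $2\times2$ matrices. For all large $N$, some uniform process with property (a) of Theorem~\ref{th:3} has autocovariances
\[
G_k^{(N)}=\lambda^k\Gamma_k\quad(1\le k<N),\qquad G_k^{(N)}=H_k\quad(k\ge N).
\]
\end{lem}

\begin{proof}
Let $\mathcal F$ be the set of sequences $\bigl(E\{v(Z_k)v(Z_0)^T\}\bigr)_{k\ge1}$ of the following kind. The process $\{Z_t\}$ is a stationary finite Markov chain, possibly reducible, and $v(Z_0)=E(\bm U\mid Z_0)$ for some uniformly distributed unit vector $\bm U$ defined jointly with $Z_0$. The set $\mathcal F$ contains $0$. It is convex, because we may take disjoint unions of chains.

\emph{Step 1. For each $L\ge2$, the sequence $(1-k/L)_+\Gamma_k$ is a limit of members of $\mathcal F$ that vanish for $k\ge L$.}

Divide the circle into $m$ equal arcs, and let $W$ be the list of the arcs containing $\Theta_1,\ldots,\Theta_L$. Let the chain pass through $(W,1),\ldots,(W,L)$ and then restart with an independent copy of $W$. Put $v(W,j)=E(\bm U_j\mid W)$. Each $v(W,j)$ has mean zero, so different passes are uncorrelated. Since $|v(W,j)-\bm U_j|\le2\pi/m$, the claim follows as $m\to\infty$.

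\emph{Step 2. Let $0<\gamma<1$. If $(\gamma^{-k}R_k)$ is stable rational and every entry satisfies $|R_{k,ij}|\le(1-\gamma)^2\gamma^{k-1}/32$, then $(R_k)\in\mathcal F$.}

By convexity, it suffices to realize $4R_{k,ij}\bm e_i\bm e_j^T$ for fixed $i,j$, where $\bm e_1,\bm e_2$ is the standard basis of $\mathbb R^2$. Put
\[
y_k=\frac{16(2-\gamma)R_{k,ij}}{(1-\gamma)^2\gamma^{k-1}}\in[-1,1].
\]
The left shifts of $y$ span a finite-dimensional space of sequences tending to zero. Its unit ball for the supremum norm is a polytope, because the $k$th coordinate tends to zero uniformly on the ball. The shift maps this polytope into itself. Write $y$, and the shift of each vertex, as convex combinations of vertices. The weights define a Markov chain $\zeta_1,\zeta_2,\ldots$ on the vertices for which $E\zeta_k$ is the $(k-1)$th shift of $y$. Hence the first coordinate $\zeta_k(1)\in[-1,1]$ has mean $y_k$.

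Now concatenate independent cycles. Each cycle uses an independent fair sign $\xi$, a copy of $\zeta$, and a time $T$ with $P(T=k)=(1-\gamma)\gamma^{k-1}$ for $k\ge1$. It has positions $0,\ldots,T$. The output $v$ is $\xi\bm e_j/2$ at position $0$, is $\xi\zeta_T(1)\bm e_i/2$ at position $T$, and is zero in between. Let the state record $\xi$, the current vertex if any, and whether the position is first, intermediate or last. Since $T$ is geometric, this is a finite Markov chain.

In the stationary version, a cycle starts at a given time with probability $(1-\gamma)/(2-\gamma)$. The signs make different cycles uncorrelated. The autocovariance at lag $k$ is thus
\[
\frac{1-\gamma}{2-\gamma}\,(1-\gamma)\gamma^{k-1}\,\frac{y_k}4\,\bm e_i\bm e_j^T=4R_{k,ij}\bm e_i\bm e_j^T .
\]
Write $\bm u(\theta)=(\cos\theta,\sin\theta)^T$, and give the angle of $\bm U$ the conditional density $1+2v(Z_0)^T\bm u(\theta)$. This is a density because $|v|\le1/2$. It gives $E(\bm U\mid Z_0)=v(Z_0)$, and $\bm U$ is uniform because $Ev(Z_0)=0$.

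\emph{Step 3. For large $N$, the sequence $G^{(N)}$ belongs to $\mathcal F$, with a chain whose transition probabilities are all positive.}

The weights $w_L=(1-\lambda)^2L\lambda^{L-1}$, $L\ge1$, sum to one and satisfy $\sum_Lw_L(1-k/L)_+=\lambda^k$. For $2\le L\le N$, take $B^{(L)}\in\mathcal F$ from Step~1 with error at most $\lambda^N$, and set
\[
R=G^{(N)}-\sum_{L=2}^Nw_LB^{(L)}.
\]
Then $R_k=O(N\lambda^N)$ uniformly in $k<N$, and $R_k=H_k$ for $k\ge N$. Fix $\gamma\in(\lambda,1)$ such that $(\gamma^{-k}H_k)$ is stable rational. Then $\sup_k\gamma^{-k}\|R_k\|\to0$ as $N\to\infty$. For large $N$, Step~2 gives $R/w_1\in\mathcal F$, and convexity gives $G^{(N)}\in\mathcal F$.

To obtain positivity, apply this conclusion to $\lambda/\tau$ and $(\tau^{-k}H_k)$, with $\tau<1$ close to one. Delete the states of probability zero. Then modify the chain so that, at each step, it is redrawn from its stationary law with probability $1-\tau$. This multiplies the autocovariance at lag $k$ by $\tau^k$, as required. Denote the resulting transition matrix by $P$ and its stationary law by $(\pi_a)$.

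\emph{Step 4. Transfer to the circle.}

We use the following theorem of \cite{DWW}. Given finitely many finite nonatomic measures $m_i$, and finitely many measurable functions $\chi_a\ge0$ with sum one, there is a measurable partition $(E_a)$ such that $m_i(E_a)=\int\chi_a\,dm_i$ for all $i,a$. Apply it to the measures with densities $1$, $1+\cos\theta$ and $1+\sin\theta$, and to $\chi_a(\theta)=P(Z_0=a\mid\bm U=\bm u(\theta))$. We obtain
\[
\int_{E_a}1=\pi_a,\qquad\int_{E_a}\bm u=\pi_av(a).
\]
Let $g_a$ be the Fej\'er mean of degree $n-1$ of the indicator $1_{E_a}$, and put $\kappa=1-1/n$. Then $g_a\ge0$, $\sum_ag_a=1$, $\int g_a=\pi_a$ and $\int g_a\bm u=\kappa\pi_av(a)$.

The functions $(1_{E_a})_a,\cos,\sin$ are linearly independent in $L^2$, since a nonzero combination of $\cos$ and $\sin$ has null level sets. The Gram matrix of $(g_a)_a,\cos,\sin$ therefore has a nonsingular limit as $n\to\infty$. For large $n$, there are unique $h_a$ in the span of these functions with
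\[
\int h_ag_b=1_{\{a=b\}},\qquad\int h_a\bm u=v(a)/\kappa .
\]
The function $g_a/\pi_a$ satisfies these equations up to $o(1)$, and the spanning functions are bounded by one. Hence $\sup|h_a-g_a/\pi_a|\to0$. Summing over $b$ gives $\int h_a=1$. Also $\sum_a\pi_ah_a=1$, because both sides lie in the span and have the same inner products with the spanning functions.

Define
\[
f(\theta'\mid\theta)=\sum_{a,b}g_a(\theta)P_{ab}h_b(\theta').
\]
This trigonometric polynomial integrates to one in each variable. It is at least $\min_{a,b}P_{ab}-o(1)$, so it is positive for large $n$. Its $k$-step density is given by the same formula with $P^k$ in place of $P$. The autocovariance at lag $k$ is therefore $\sum_{a,b}\pi_a(P^k)_{ab}v(b)v(a)^T=G_k^{(N)}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:1}}]
Consider the cosine series, and put $\ell_n=\sum_{j=1}^n|\phi_{n,j}|$. By the Yule--Walker equations, $\ell_n=\rho_1<1$ for $n\ge p$. If $\ell_n<1$, then \eqref{eq:DL} gives
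\[
\ell_{n-1}\le\frac{\ell_n-|\alpha_n|}{1-|\alpha_n|}<1 .
\]
Thus $\ell_n<1$ for all $n$. For $s\ge2$ the indices $1,s,s+1$ are distinct, so
\[
|\alpha_s|\le\frac{|\phi_{s+1,s}|+|\phi_{s+1,1}|}{1-\alpha_{s+1}^2}
<\frac{1-|\alpha_{s+1}|}{1-\alpha_{s+1}^2}=\frac1{1+|\alpha_{s+1}|}.
\]
The same holds for the sine series. Multiply the two bounds, and use \eqref{eq:prod} together with $(1+|\alpha|)(1+|\beta|)\ge(1+|\alpha\beta|^{1/2})^2$. This shows that the pair lies in the stated set.

Conversely, let $(x,y)\ne(0,0)$ lie in the set. Put $B=|y|^{1/2}$ and $A=|x|^{1/2}(1-B^2)$, so that $0<A+B<1$. Take a wrapped Cauchy density $g$ with $\rho_1=A+B$. Let $a_s=A/\rho_1$ and $a_{s+1}=B/\rho_1$, with all other weights zero. Give $q_s$ and $q_{s+1}$ the signs of $x$ and $y$. By \eqref{eq:DL}, $\alpha_{s+1}=B$, $\alpha_s=|x|^{1/2}$, and $\beta_j=q_j\alpha_j$ for $j=s,s+1$. The pair is therefore $(x,y)$. The origin is attained with $p=1$.

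Finally, $x(1+x^{1/2})^2$ is increasing and equals one at $x=(3-\sqrt5)/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:2}}]
Choose $\eta_s>0$ with $[\psi_s-\eta_s,\psi_s+\eta_s]\subset(-1,1)$. Let $\mathcal X$ be the product of these intervals, with the product topology.

\emph{Step 1. A family of processes.}

Let $x\in\mathcal X$ and $\delta_1,\delta_2,\ldots\in[0,1/2]$. On the complex space $\ell^2$ with basis $e_2,e_3,\ldots$, define a bounded real symmetric tridiagonal matrix $J$ by
\[
J_{ss}=\omega_s:=\arccos(-x_s)\in(0,\pi),\qquad J_{s,s+1}=J_{s+1,s}=\delta_s\qquad(s\ge2).
\]
Let $\nu$ be its spectral measure at $e_2$, and put $w_\pm=(1-\delta_1)(1\pm x_1)/2$. In \eqref{eq:mix}, take $\Theta_0$ uniform. Let $(q,\Lambda)=(\pm1,0)$ with probability $w_\pm$. With the remaining probability $\delta_1$, let $q=1$ and $\Lambda\sim\nu$. The result is a uniform process with
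\[
2\Gamma_k=w_+I_2+w_-\diag(1,(-1)^k)+\delta_1\int\begin{pmatrix}\cos k\omega&-\sin k\omega\\ \sin k\omega&\cos k\omega\end{pmatrix}\nu(d\omega).
\]
Regard $\mathbb R^3\oplus\ell^2$ as a real Hilbert space, using the real part of the inner product. The displayed formula shows that Lemma~\ref{lem:1} applies with
\begin{gather*}
\sfS=\diag(1,1,-1)\oplus e^{\ii J},\\
c=\bigl(\sqrt{1-\delta_1},0,0;\ \sqrt{\delta_1}\,e_2\bigr),\qquad
d=\bigl(0,\sqrt{w_+},\sqrt{w_-};\ -\ii\sqrt{\delta_1}\,e_2\bigr).
\end{gather*}
Let $\mathcal K_s=\mathbb R^3\oplus\operatorname{span}_{\mathbb C}(e_2,\ldots,e_s)$, which has real dimension $2s+1$. Let $J_s$ be the block of $J$ with indices $2,\ldots,s$. For $s=1$ this block is empty and $\mathcal K_1=\mathbb R^3$. If $\delta_s=0$, then $\mathcal K_s$ contains $c$ and $d$ and is invariant under $\sfS$. Moreover $\det(\sfS|_{\mathcal K_s})=-1$, since a unitary matrix has real determinant one.

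\emph{Step 2. Suppose that $\delta_1,\ldots,\delta_{s-1}>0=\delta_s$ and that the spectrum of $J_s$ lies in $(0,\pi)$. Then $\dim\mathcal H_s=2s$ and $\mathcal H_{s+1}=\mathcal K_s$. If $y$ is a unit normal of $\mathcal H_s$ in $\mathcal K_s$, then}
\begin{equation}\label{eq:normal}
\psi_s^{(C)}=-\langle\sfS y,y\rangle .
\end{equation}

For real polynomials $h_1,h_2$, put $h=h_1-\ii h_2$. Then $h_1(\sfS)c+h_2(\sfS)d$ equals
\[
\bigl(\sqrt{1-\delta_1}\,h_1(1),\ \sqrt{w_+}\,h_2(1),\ \sqrt{w_-}\,h_2(-1);\ \sqrt{\delta_1}\,h(e^{\ii J})e_2\bigr).
\]
For $s\ge2$, the vector $e_2$ is cyclic for $J_s$. Hence $J_s$ has $s-1$ distinct eigenvalues $\lambda_j$, each with positive $\nu$-mass. The displayed vector therefore vanishes exactly when $h(-1)$ is real and $h$ vanishes at $1$ and at every $e^{\ii\lambda_j}$. These $s$ points are distinct, and none equals $-1$. The same description holds for $s=1$.

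If $\deg h<s$, these conditions force $h=0$. If $\deg h\le s$, their solutions form a real line. Thus $\dim\mathcal H_s=2s$ and $\dim\mathcal H_{s+1}=2s+1$.

Write $\sfS|_{\mathcal K_s}$ in an orthonormal basis ending with $y$. By Lemma~\ref{lem:1}, $\psi_s^{(C)}$ is the cofactor of the last diagonal entry. In an orthogonal matrix of determinant $-1$, each cofactor is the negative of its entry. This gives \eqref{eq:normal}.

\emph{Step 3. Choice of the $\delta_s$.}

We choose positive numbers $\delta_1,\delta_2,\ldots$ in turn, independently of $x$. We maintain the following property of $\delta_1,\ldots,\delta_{s-1}$.
\begin{quote}
$(\mathrm A_s)$ If $\delta_s=0$, then for every $x\in\mathcal X$ the spectrum of $J_s$ lies in $(0,\pi)$ and $|\psi_s^{(C)}-x_s|\le\eta_s/2$.
\end{quote}
Property $(\mathrm A_1)$ holds, because $\delta_1=0$ gives $2\Gamma_1=\diag(1,x_1)$. Assume $(\mathrm A_s)$. We show that every sufficiently small $\delta_s>0$ gives both $(\mathrm A_{s+1})$ and the following property.
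\begin{quote}
$(\mathrm B_s)$ For every $x\in\mathcal X$ and all $\delta_{s+1},\delta_{s+2},\ldots\in[0,1/2]$, the matrix $T_s$ is nonsingular and $|\psi_s^{(C)}-x_s|\le\eta_s$.
\end{quote}

As $\delta_s\to0$, each $\Gamma_k$ tends to its value at $\delta_s=0$, uniformly in $x$ and in the later $\delta_j$. This is clear for $s=1$. For $s\ge2$ it follows from $\|e^{\ii kJ}-e^{\ii kJ'}\|\le|k|\,\|J-J'\|$. The limit is a continuous function of $(x_1,\ldots,x_s)$ alone. By Step~2 and compactness, the limit of $\det T_s$ is bounded away from zero. The determinant ratio in Lemma~\ref{lem:1} now gives $(\mathrm B_s)$ for small $\delta_s$.

For $(\mathrm A_{s+1})$, set $\delta_{s+1}=0$. At $\delta_s=0$, the spectrum of $J_{s+1}$ consists of that of $J_s$ together with $\omega_{s+1}$. It lies in a compact subset of $(0,\pi)$ that does not depend on $x$. For small $\delta_s>0$ it therefore stays in $(0,\pi)$. Step~2 then gives $\psi_{s+1}^{(C)}=-\langle\sfS y,y\rangle$, where $y\in\mathcal K_{s+1}$ is a unit vector orthogonal to $\sfS^tc$ and $\sfS^td$ for $0\le t\le s$.

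Take any sequence along which $\delta_s\to0$, $x\to x^*$ and $y\to y^*$. By Step~2, the limits of the vectors $\sfS^tc,\sfS^td$ $(0\le t\le s)$ span $\mathcal K_s$. Hence $y^*\in\mathbb Ce_{s+1}$. On this plane, the limit of $\sfS$ is the rotation through $\arccos(-x_{s+1}^*)$. It follows that $\psi_{s+1}^{(C)}\to x_{s+1}^*$. By compactness, $\psi_{s+1}^{(C)}-x_{s+1}\to0$ uniformly on $\mathcal X$. This proves $(\mathrm A_{s+1})$ for small $\delta_s$.

\emph{Step 4. A fixed point.}

With the $\delta_s$ now fixed, $(\mathrm B_s)$ holds for every $s$. Convergence in $\mathcal X$ implies strong convergence of the uniformly bounded operators $J$, and hence of $e^{\ii kJ}$. Each $\psi_s^{(C)}(x)$ is therefore continuous. By $(\mathrm B_s)$, the map
\[
x\longmapsto\bigl(\psi_s+x_s-\psi_s^{(C)}(x)\bigr)_{s\ge1}
\]
sends the compact convex set $\mathcal X\subset\mathbb R^{\mathbb N}$ continuously into itself. The Schauder--Tychonoff theorem gives a fixed point, at which $\psi_s^{(C)}=\psi_s$ for every $s$.
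\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:3}}]
By appending zeros, we may assume $p\ge3$. Fix $a,b$ with $\max_s|\psi_s|<b<a<1$, and put $\tau=b-\max_s|\psi_s|$. For $x\in[-b,b]^p$, we construct diagonal autocovariances with
\begin{align*}
(\alpha_1,\ldots,\alpha_p)&=(1-\eta^4,\ x_2,\ a,\ldots,a),\qquad\alpha_s=0\quad(s>p),\\
(\beta_1,\ldots,\beta_p)&\approx(x_1,\ 1,\ x_3/a,\ldots,x_p/a).
\end{align*}
Here $\eta>0$ is small. All estimates below are uniform in $x$, and $z=e^{\ii\omega}$.

\emph{Step 1. Two spectral densities.}

Let $f$ be the unit-variance AR($p$) spectral density with the displayed partial autocorrelations $\alpha_s$. Let $K=(1-\alpha_1^2)/|1-\alpha_1z|^2$ be the Poisson kernel, which satisfies $K\ge\eta^4/2$. By \eqref{eq:DL}, $|\phi_s|\le(1+|\alpha_s|)|\phi_{s-1}|$ on the unit circle. Therefore
\begin{equation}\label{eq:lower}
f=\frac{\prod_{s=1}^p(1-\alpha_s^2)}{|\phi_p|^2}\ \ge\ c_0K,\qquad c_0=\Bigl(\frac{1-a}{1+a}\Bigr)^{p-1}.
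\end{equation}

Let $u$ be the unit-variance AR($p-2$) density with partial autocorrelations $-x_3/a,\ldots,-x_p/a$. Let $v$ be the probability density proportional to $u/(|1-z^2|^2+\kappa)$, and let $\gamma_1,\gamma_2,\ldots$ be the partial autocorrelations of $|1-z^2|^2v$. The density $u$ is bounded above and away from zero, uniformly in $x$. Also $|1-z^2|^2/(|1-z^2|^2+\kappa)\to1$ in $L^1$ as $\kappa\to0$. We can thus fix $\kappa>0$, independently of $x$ and $\eta$, so that
\begin{equation}\label{eq:gamma}
|a\gamma_{s-2}+x_s|\le\tau/2\qquad(3\le s\le p).
\end{equation}
The density $v$ is then uniformly bounded and depends continuously on $x$.

\emph{Step 2. A small oscillation that mainly affects the sine.}

Let $(R,\Phi)$ be the polar coordinates of the planar projection of a uniform point on the unit sphere in $\mathbb R^3$. Take $\Lambda\sim v$ independently, and put $V_t=R\cos(\Phi+t\Lambda)$. This process is stationary. By Archimedes' theorem, $V_t$ is uniform on $[-1,1]$, and $E(V_kV_0)=\hat v_k/3$.

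Define a process $\Theta^A$ as follows. With probability $\eta/\pi$ each, let $\Theta_t^A=\eta V_t$ for all $t$, or $\Theta_t^A=\pi+\eta V_t$ for all $t$. Otherwise, let $\Theta_t^A$ be constant in time, and uniform on the angles at distance more than $\eta$ from $\{0,\pi\}$. This is a uniform process whose law is invariant under a change of sign. Its autocovariances $\Gamma_k^A$ are therefore diagonal, and
\begin{equation}\label{eq:sineA}
2\Gamma_{k,22}^A=1-E(\sin\Theta_k^A-\sin\Theta_0^A)^2=1-\frac{4\eta^3}{3\pi}(1-\hat v_k)+O(\eta^5).
\end{equation}

For the cosine, expand $\cos(\eta R\cos\varphi)=\sum_mc_m(R)e^{\ii m\varphi}$. Parseval's identity gives $\sum_{m\ne0}|c_m(R)|^2\le\eta^4$. For $m\ne0$, the angle $m\Lambda$ has a density bounded by $\sup v$. Hence the spectral measure of $\sqrt2\cos\Theta_t^A$ is an atom at zero plus a density of size $O(\eta^5)$. Its convolution with $K$ has a density $f_A$ that satisfies, for small $\eta$,
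\begin{equation}\label{eq:upper}
f_A\le K+O(\eta^5)\le2K .
\end{equation}

\emph{Step 3. Making the cosine exactly autoregressive.}

Put $w=\min\{c_0/4,(1-b)/2\}$ and $h=(f-wf_A)/(1-w)$. By \eqref{eq:lower} and \eqref{eq:upper}, $h$ is a strictly positive even probability density. Its Fourier coefficients decay geometrically. Let $\Gamma_k^B$ belong to the process \eqref{eq:rot} with $\Lambda\sim h$ and $E\sigma=(x_1-w)/(1-w)\in[-1,1]$. Define
\[
G_k=w(1-\eta^4)^{|k|}\Gamma_k^A+(1-w)\Gamma_k^B .
\]
These matrices are diagonal and continuous in $x$. By construction, $2G_{k,11}=\hat f_k$ for all $k$.

Moreover, $(\lambda^{-|k|}G_k)$ belongs to a uniform process for some $\lambda<1$. To see this, take $\lambda\in(1-\eta^4,1)$ so close to one that $\sum_k\lambda^{-|k|}\hat h_kz^k$ is still positive. Use this density in \eqref{eq:rot}, and multiply $\Gamma_k^A$ by $\{(1-\eta^4)/\lambda\}^{|k|}$. In particular, the sine component of $G$ has a positive spectral density, so its partial autocorrelations $\beta_s$ are defined and continuous in $x$.

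\emph{Step 4. The partial autocorrelations of the sine.}

Since $1-\cos k\omega\le k^2(1-\cos\omega)$, we have
\[
0\le(1-w)(1-\hat h_k)\le1-\hat f_k\le k^2\eta^4 .
\]
Put $\vartheta=4w\eta^3/(3\pi)$. Together with \eqref{eq:sineA}, this gives, for $0\le k\le p$,
\[
2G_{k,22}=\Bigl(\frac{1+x_1}2-\vartheta\Bigr)+\frac{1-x_1}2(-1)^k+\vartheta\hat v_k+o(\vartheta).
\]
In particular, $\beta_1\to x_1$ as $\eta\to0$. For a real polynomial $\phi$ of degree at most $p$ with bounded coefficients, the associated Toeplitz form is
\[
\mathcal Q(\phi)=\Bigl(\frac{1+x_1}2-\vartheta\Bigr)\phi(1)^2+\frac{1-x_1}2\phi(-1)^2+\vartheta\int|\phi|^2v+o(\vartheta).
\]

Let $2\le s\le p$. The $s$th prediction polynomial of the sine minimizes $\mathcal Q$ subject to $\deg\phi\le s$ and $\phi(0)=1$. By \eqref{eq:DL}, its coefficients are bounded by $2^p$. Consider any limit of these minimizers as $\eta\to0$ and $x$ converges. Comparison with $1-z^2$ shows that the minimum is $O(\vartheta)$, so the limit vanishes at $\pm1$. Write the limit as $(1-z^2)\chi$.

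Now divide $\mathcal Q$ by $\vartheta$ and compare with any other admissible multiple of $1-z^2$. This shows that $\chi$ minimizes $\int|\chi|^2|1-z^2|^2v$ subject to $\deg\chi\le s-2$ and $\chi(0)=1$. So $\chi$ is the prediction polynomial of order $s-2$ for $|1-z^2|^2v$. Reading off the coefficient of $z^s$, we find
\[
\beta_2\to1,\qquad\beta_s\to-\gamma_{s-2}\quad(3\le s\le p).
\]
By compactness, the convergence is uniform in $x$. This factorization is the limiting form of the splitting at a unit partial autocorrelation described by \cite{HB22}.

\emph{Step 5. Conclusion.}

By Step~4 and \eqref{eq:gamma}, we can fix $\eta$ so that $|\alpha_s\beta_s-x_s|\le\tau$ for all $s\le p$ and all $x$. The continuous map $x\mapsto(\psi_s+x_s-\alpha_s\beta_s)_{s\le p}$ then sends $[-b,b]^p$ into itself. Brouwer's theorem gives an $x$ with $\alpha_s\beta_s=\psi_s$ for $s\le p$.

For this $x$, apply Lemma~\ref{lem:2} with $\Gamma_k=\lambda^{-|k|}G_k$, $H_k=\diag(\hat f_k/2,0)$ and a large $N>p$. The resulting chain satisfies (a) and (b). It is nondegenerate, because its finite-dimensional densities are positive. Its autocovariances equal $G_k$ for $k\le p$. Its cosine autocorrelations equal $\hat f_k$ at every lag, so $\alpha_s=0$ for $s>p$. Now (c) follows from \eqref{eq:prod}.
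\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:4}}]
For a uniform process, write $\varrho=|r_1^{(C)}|$ and $\Delta=1+r_2^{(C)}-2\varrho^2$. Steps 1--3 prove the lower bound. It is trivial if $\varrho=0$, so we assume $\varrho>0$ in those steps.

\emph{Step 1. Second-moment geometry.}

Multiplying $\bm U_1$ and $\bm U_{-1}$ by fixed rotation matrices changes none of the relevant determinants. By the singular value decomposition, we can choose rotated vectors $\bm U_+$ and $\bm U_-$ such that
\[
2E(\bm U_+\bm U_-^T)=\diag(\cos2\varphi_1,\cos2\varphi_2),\qquad0\le\varphi_1\le\varphi_2\le\pi/2-\varphi_1 .
\]
Put $C=\cos\varphi_1\cos\varphi_2$ and $S=\sin\varphi_1\sin\varphi_2$. Then $C\ge S\ge0$ and $1+r_2^{(C)}=2(C^2+S^2)$.

The vectors $\bm M=(\bm U_++\bm U_-)/2$ and $\bm D=(\bm U_+-\bm U_-)/2$ are uncorrelated. With $L=\diag(\cos\varphi_1,\cos\varphi_2)$, they satisfy $2E(\bm M\bm M^T)=L^2$ and $2E(\bm D\bm D^T)=I_2-L^2$. The determinant is a quadratic form on $2\times2$ matrices, so the parallelogram law gives
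\[
r_1^{(C)}=\det\{2E(\bm M\bm U_0^T)\}+\det\{2E(\bm D\bm U_0^T)\}.
\]
The two terms have moduli at most $C$ and $S$. Hence $C>0$, and we may put $\bm N=L^{-1}\bm M$.

Let $s_1,s_2\in[0,1]$ be the singular values of $2E(\bm N\bm U_0^T)$, and put $t=1-s_1s_2$. The first determinant has modulus $C(1-t)$. In the second, $\bm U_0$ may be replaced by its residual after regression on $\bm M$. Its modulus is therefore at most $S\{(1-s_1^2)(1-s_2^2)\}^{1/2}\le St$. Consequently $\varrho\le C-(C-S)t\le C$, and
\begin{equation}\label{eq:D1}
\Delta/2=S^2+C^2-\varrho^2\ \ge\ S^2+(C+\varrho)(C-S)t .
\end{equation}
By the polar decomposition, there is an orthogonal matrix $O$ such that the uniform unit vector $\bm V=O\bm U_0$ satisfies
\begin{equation}\label{eq:eps}
\epsilon^2:=E|\bm N-\bm V|^2=2-s_1-s_2\le2\bigl(1-\sqrt{1-t}\,\bigr).
\end{equation}

\emph{Step 2. The circle constraint.}

Since $|\bm U_\pm|=1$, we have $\bm M^T\bm D=0$ and $|\bm M|^2+|\bm D|^2=1$ pointwise. Therefore
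\[
D_1^2\ge D_1^2|\bm M|^2=|\bm D|^2M_2^2\ge C^2|\bm D|^2N_2^2 .
\]
Put $e=|\bm N-\bm V|$ and $\mu=\sin^2\varphi_2$. Then $1-C\le\mu\le1$. The vectors $\bm M$ and $L\bm V$ have length at most one and differ by at most $e$, so
\[
|\bm D|^2\ge1-|L\bm V|^2-2e\ge\mu V_2^2-2e .
\]
Also $N_2^2\ge V_2^2-2e$, which gives $\mu N_2^2\ge\mu V_2^2-2e$. Combining these inequalities, we obtain
\[
\mu D_1^2\ge C^2(\mu V_2^2-2e)_+^2 .
\]
Here $E(\mu D_1^2)=S^2/2$ and $EV_2^4=3/8$. The triangle inequality in $L^2$ now yields
\begin{equation}\label{eq:D2}
\sqrt{3/8}\;C(1-C)\le S/\sqrt2+2C\epsilon .
\end{equation}

\emph{Step 3. The lower bound.}

Suppose that $\Delta<\varrho^2(1-\varrho)^2/5$. By \eqref{eq:D1} and $\varrho\le C$, we have $S^2<C^2/10$ and $C^2<1.1\varrho^2$. Thus
\[
(C+\varrho)(C-S)\ge1.953\times0.683\,C^2\ge\tfrac43C^2 .
\]
Using \eqref{eq:D1} again gives $t\le0.075$, and then \eqref{eq:eps} gives $\epsilon^2\le1.02\,t$. It follows that $\Delta/2\ge S^2+1.3\,C^2\epsilon^2$. By \eqref{eq:D2} and the Cauchy--Schwarz inequality,
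\[
C(1-C)\le\Bigl\{\frac83\Bigl(\frac12+\frac4{1.3}\Bigr)\frac\Delta2\Bigr\}^{1/2}\le2.19\sqrt\Delta .
\]
Since $\Delta<1/80$, we also have $\varrho(C-\varrho)\le(C^2-\varrho^2)/2\le\Delta/4\le0.03\sqrt\Delta$. Hence
\[
\varrho(1-\varrho)\le C(1-C)+\varrho(C-\varrho)\le2.22\sqrt\Delta\le\sqrt{5\Delta},
\]
which contradicts the supposition.

\emph{Step 4. The upper bound.}

First let $|r|\ge1/4$. In \eqref{eq:rot}, take $\sigma=\operatorname{sign}r$, and let $\Lambda=\pm\omega$ with equal probabilities, where $\cos^2\omega=|r|$. Then $r_1^{(C)}=r$ and $r_2^{(C)}=(2|r|-1)^2$. Thus
\[
\Delta=2(1-|r|)^2\le32\,r^2(1-|r|)^2 .
\]

Next let $|r|<1/4$, and choose $\omega$ with $\sin2\omega=4r$. Let $b_t=1,1,-1,-1$ for $t\equiv0,1,2,3\pmod4$, and put
\[
\widetilde\Theta_t=b_t\bigl[\Phi+\xi\{t\omega+(-1)^t\pi/8\}\bigr],
\]
where $\Phi$ is uniform and $\xi$ is an independent fair sign. Shifting time by an independent uniform element of $\{0,1,2,3\}$ gives a uniform process with diagonal $\Gamma_k$. Apart from the sign $\xi$, the increment of the bracket is $\omega-\pi/4$ when $b_tb_{t+1}=1$, and $\omega+\pi/4$ when $b_tb_{t+1}=-1$. Averaging over the two cases, and using $b_tb_{t+2}=-1$, we find
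\[
2\Gamma_1=2^{-1/2}\diag(\cos\omega,\sin\omega),\qquad2\Gamma_2=\diag(\cos2\omega,-\cos2\omega).
\]
Hence $r_1^{(C)}=r$ and $r_2^{(C)}=16r^2-1$, so that $\Delta=14r^2\le32\,r^2(1-|r|)^2$.
\end{proof}

\end{document}
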